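# ADMISSIBILITY OF THE BEST INVARIANT ESTIMATOR OF LOCATION WITH CONCAVE LOSS: AN EXACT CRITERION IN TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Any number of observations are taken from a $p$-dimensional location family with a density, and the loss is a continuous nondecreasing concave function of squared error. No symmetry, independence or smoothness is assumed, only a local condition which every bounded density satisfies. For $p\ge3$, a best invariant estimator with finite risk is shown to be inadmissible. For $p=2$, if the error has a loss-weighted moment of order greater than two, a necessary and sufficient condition for admissibility is found. The condition can fail even when the best invariant estimator is unique. For example, when the loss is Euclidean distance, the mean of two independent observations on a bivariate $t$ distribution with $\nu>3$ degrees of freedom is admissible if and only if $\nu\ge5$.

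*AMS subject classifications.* Primary 62C15; secondary 62C20, 62F10.

*Key words and phrases.* Admissibility, minimax estimation, concave loss, location parameter, critical dimension.

## 1. Introduction.

Consider estimating a location vector $\theta\in\mathbb R^p$ with the loss

$$f(\|\delta-\theta\|^2),\tag{1.1}$$

where $f$ is nondecreasing and concave. Brandwein and Strawderman [3] showed that shrinkage improves on a spherically symmetric observation $X$ when $p\ge4$, and they applied this to invariant estimators based on several observations. With $R=\|X-\theta\|$, they assume $0<Ef'(R^2)<\infty$, and they obtain an improvement when $ER^{-2}f'(R^2)<\infty$. Later papers treat other estimators, distributions and related losses (Xu [21], Kubokawa, Marchand and Strawderman [13], Hobbad, Marchand and Ouassou [10]; see [4] for quadratic loss). They give sufficient conditions for improvement, in three or more dimensions and under some symmetry. The underlying question is for which distributions and concave losses the best invariant estimator can be improved at all.

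One dimension was treated by Stein [20], Farrell [9] and Brown [5]. Brown [5] also extended Stein's [19] inadmissibility theorem for $p\ge3$ to general losses, under regularity and moment conditions. In the critical dimension $p=2$, sufficient conditions for admissibility are due to James and Stein [11] for quadratic loss and to Brown and Fox [7] for general losses. Apart from Stein's abstract characterization in terms of priors [18], we know of no earlier condition that is also necessary. The familiar causes of inadmissibility in low dimensions are nonuniqueness [9], lack of moments (Perng [17]) and nuisance parameters (Berger [1]).

Our main result, Theorem 3.1, is such a condition. It assumes the local condition (A) of Section 2 and the moment condition (B) of Section 3. To each invariant competitor we attach a vector which measures the dependence between its excess loss and the error of the best invariant estimator. The competitors with excess risk at most $t$ then generate a convex set $K(t)$ in the plane. Admissibility is equivalent to the divergence of a series formed from the areas of these sets. In rotation invariant problems the criterion reads

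$$\int_0^1\frac{dt}{\operatorname{area}K(t)}=\infty .$$

Section 2 contains the basic lemmas and shows that for $p\ge3$, condition (A) and finite risk already imply inadmissibility. Sections 4 and 5 exhibit a Stein effect in the plane with a smooth density, a unique best invariant estimator and no nuisance parameter. The improved estimators are minimax and nonrandomized, but they come from an existence argument and are not in closed form.

The reweighting by $f'$ in Lemma 2.2 is the device of [3]. The passage between priors and estimators follows Blyth [2], Stein [18] and Le Cam [14], and the role of the Dirichlet integral goes back to Brown [6]. In Section 3 we adapt the truncation method of Maz'ya [16] and the projection argument of Loomis and Whitney [15].

## 2. Minimax estimators which improve on the best invariant estimator.

Let $X_1,\dots,X_n$, $n\ge1$, be random vectors in $\mathbb R^p$ with joint Lebesgue density $w_0(x_1-\theta,\dots,x_n-\theta)$. Throughout, $f$ is continuous, nondecreasing and concave on $[0,\infty)$, with $f(0)=0$ and $f\not\equiv0$. Its right derivative is $f'$. Put

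$$L(z)=f(\|z\|^2),\qquad D(z,v)=L(z+v)-L(z).$$

Concavity gives

$$L(z+v)\le 2L(z)+2L(v).\tag{2.1}$$

Estimators may be randomized. The letters $c$ and $C$ denote positive constants which may change from line to line, and $|S|$ is the Lebesgue measure of a set $S$.

Let $T$ be a nonrandomized best translation invariant estimator with finite risk. Put $Z=T-\theta$ and $Y=(X_2-X_1,\dots,X_n-X_1)$, with $Y$ absent if $n=1$. The sample is equivalent to $(T,Y)$, and $(Z,Y)$ has a density $w(z,y)$ which does not depend on $\theta$. Let $R(Y)=E[L(Z)\mid Y]$. Almost surely,

$$E[D(Z,v)\mid Y]\ge0\ \text{ for all }v,\qquad 0<R(Y)<f(\infty).\tag{2.2}$$

Indeed, the conditional risk is continuous in $v$ by (2.1), so a failure of the first statement would give a better invariant estimator. The upper bound on $R(Y)$ follows because some $v$ makes $L(Z+v)<f(\infty)$ with positive conditional probability.

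A *shift* $V$ is a possibly randomized function of $Y$ with values in $\mathbb R^p$. The invariant estimators are the $T+V$, and the excess risk of $T+V$ is

$$\Lambda(V)=ED(Z,V)\ge0 .$$

An arbitrary estimator has the form $T+V_T$ for a measurable family of shifts $(V_x)$. If $\Delta(\theta)$ is its risk minus that of $T$, and $\pi\ge0$ is integrable, then

$$\int\Delta(\theta)\pi(\theta)\,d\theta=\int E[D(Z,V_x)\pi(x-Z)]\,dx.\tag{2.3}$$

Call $V$ *moderate* if $L(V)\le 8R(Y)$ almost surely. Let

$$W=2L(Z)+16R(Y),\qquad\text{so that}\qquad E[W\mid Y]=18R(Y).$$

For moderate $V$, both $L(Z)$ and $L(Z+V)$ are at most $W$. For a general $V$, let $F$ be the event $L(V)>8R(Y)$ and let $V'=V1_{F^c}$. By (2.1),

$$D(Z,V)\ge D^*:=D(Z,V')+(4R(Y)-2L(Z))1_F,\qquad |D^*|\le W,\tag{2.4}$$

and

$$\Lambda^*(V):=ED^*=\Lambda(V')+2E[R(Y);F]\ge0 .$$

Thus (2.3) is at least $-E[W\int|\pi(x-Z)-\pi(x)|\,dx]$. This tends to zero along normal densities $\pi$ with increasing variance, so $T$ is minimax (compare Kiefer [12]).

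Our local condition is the following.

**(A)** With positive probability, $E[f'(\|Z\|^2)\mid Y]<\infty$.

It is implied by the condition $Ef'(\|Z\|^2)<\infty$ used in [3]. For $p\ge2$ it holds for every $f$ if $w_0$ is locally bounded, since $f'(\|z\|^2)$ is integrable on the unit ball and bounded outside it.

Let $\mathcal P(r)$ be the class of strictly positive Schwartz functions whose Fourier transforms vanish outside the ball of radius $r$. It contains even probability densities, such as a normalized square of a suitable band-limited function convolved with a normal density. By Bernstein's inequality, $\|\nabla\pi\|\le Cr\max\pi$ for $\pi\in\mathcal P(r)$. For such $\pi$ define

$$g(x)=\sup_{V\text{ moderate}}\{-E[D(Z,V)\pi(x-Z)]\},\qquad \Gamma(\pi)=\int g(x)\,dx .$$

The function $g$ is nonnegative and integrable. The functions in the supremum have a common Lipschitz constant, so countably many $V$ suffice.

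**LEMMA 2.1.** *Suppose that, for some $r>0$ and $c_0>0$, we have $\Gamma(\pi)\ge c_0\max\pi$ for all $\pi\in\mathcal P(r)$. Then some nonrandomized estimator has strictly smaller risk than $T$ at every $\theta$.*

**PROOF.** Fix an even probability density $\phi\in\mathcal P(r)$. Let $U(z)=\int W(z,y)w(z,y)\,dy$, which is integrable. Choose a positive function $\omega$, tending to infinity as $\|z\|\to\infty$, with $\int\omega U=1$. Put

$$q(\theta)=\int\phi(x)\,(\omega U)(x-\theta)\,dx>0 .$$

Let $\Pi$ be a finitely supported probability measure and let $\pi=\Pi*\phi$. Then $\pi\in\mathcal P(r)$ and $\int q\,d\Pi\le\max\pi$. Choose moderate shifts $V_x$, measurably in $x$, which attain at least $g(x)/2$. Replace $V_x$ by $V_{x+S}$, where $S$ is an independent vector with density $\phi$. By (2.3), the resulting estimator satisfies

$$\int(\Delta+c_0q/2)\,d\Pi\le0.\tag{2.5}$$

Adjoin a point $\infty$ to the space of shifts, with $L(\infty)=f(\infty)$. Consider the Markov kernels from $(x,y)$ to this compact space which are concentrated on $\{v:L(v)\le8R(y)\}$. They form a convex weak\* compact subset of the dual of $L^1(dx\,dy;C(\mathbb R^p\cup\{\infty\}))$. On this set, $\Delta(\theta)$ is the continuous linear functional given by

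$$F_\theta(x,y,v)=[\min\{L(x-\theta+v),W(x-\theta,y)\}-L(x-\theta)]\,w(x-\theta,y).$$

By (2.5) and the separating hyperplane theorem, the inequality $\Delta\le-c_0q/2$ can be achieved on any finite set of $\theta$. By compactness, one kernel achieves it for all $\theta$.

It remains to remove the randomization, in the spirit of [8]. Tile $\mathbb R^p$ with unit cubes $Q_1,Q_2,\dots$. The norm of $1_{Q_k}(x)F_\theta$ is at most $\int_{Q_k}U(x-\theta)\,dx$, which is $o(q(\theta))$ as $\|\theta\|\to\infty$. The functions $1_{Q_k}F_\theta/q(\theta)$ also depend continuously on $\theta$, so they form a relatively compact set. We can therefore divide $Q_k$ into cells so small that averaging $F_\theta$ over $x$ in each cell changes $1_{Q_k}F_\theta$ in norm by at most $2^{-k}c_0q(\theta)/16$, for every $\theta$.

For each cell and each $y$, take a function $v(x,y)$ whose distribution, when $x$ is uniform on the cell, is the average of our kernel over that cell. This can be done measurably in $(x,y)$. The substitution changes $\Delta(\theta)$ by at most $c_0q(\theta)/8$. Finally replace $v=\infty$ by $v=0$, which cannot increase the loss. ∎

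**LEMMA 2.2.** *Assume* (A). *There are $r_0>0$ and $c>0$ such that $\Gamma(\pi)\ge c\int\|\nabla\pi\|^2$ for all $\pi\in\mathcal P(r_0)$ with $\max\pi=1$.*

**PROOF.** Choose an event $\Omega$ of positive probability, determined by $Y$, on which $1/R(Y)$ and $E[f'(\|Z\|^2)\mid Y]$ are bounded. Then $v1_\Omega$ is moderate for all small $v$. The measure

$$\mu(dz)=E[f'(\|Z\|^2)1_\Omega;\,Z\in dz]$$

is finite and absolutely continuous. It is nonzero by (2.2), and it has finite second moments because $sf'(s)\le f(s)$. Hence $M=\int zz^{\mathsf T}\mu(dz)$ is positive definite. By concavity,

$$D(z,v)\le f'(\|z\|^2)(2z\cdot v+\|v\|^2).\tag{2.6}$$

Since $\Lambda(v1_\Omega)\ge0$ for all $v$, it follows that

$$\int z\,\mu(dz)=0,\qquad \Lambda(v1_\Omega)\le C\|v\|^2.\tag{2.7}$$

Let $G(x)=-\int z\pi(x-z)\mu(dz)$, which is bounded independently of $\pi$. By (2.6), $g(x)\ge2v\cdot G(x)-C\|v\|^2$ for small $v$. Taking $v$ to be a small fixed multiple of $G(x)$ gives $g\ge c\|G\|^2$. By (2.7), the Fourier transform of $G$ is $\hat\pi(\xi)\{iM\xi+o(\|\xi\|)\}$, where the remainder depends only on $\mu$. Plancherel's identity completes the proof. ∎

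**THEOREM 2.1.** *If $p\ge3$, $T$ has finite risk and* (A) *holds, then there is a nonrandomized minimax estimator whose risk under* (1.1) *is strictly smaller than that of $T$ at every $\theta$.*

**PROOF.** For $\pi\in\mathcal P(r_0)$ with $\max\pi=1$, Fourier inversion and the Schwarz inequality give

$$1\le C\int_{\|\xi\|\le r_0}\|\xi\|^{-2}d\xi\ \int\|\nabla\pi\|^2 .$$

The first integral is finite for $p\ge3$. Apply Lemmas 2.2 and 2.1. ∎

## 3. A necessary and sufficient condition for admissibility in two dimensions.

From now on $p=2$. In addition to (A) we assume:

**(B)** $E[\|Z\|^{2+\eta}L(Z)]<\infty$ for some $\eta>0$.

We may take $\eta\le1/2$, and we fix $\varepsilon=\eta/300$. Both $\|Z\|^{2+\eta}$ and $L(Z)$ are nondecreasing in $\|Z\|$. The covariance inequality, applied conditionally on $Y$, therefore shows that $E[\|Z\|^{2+\eta}W]<\infty$.

For a moderate shift $V$ define

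$$b(V)=E[Z\,D(Z,V)],\qquad u(V)=E[\|Z\|^2|D(Z,V)|].$$

For $0<t\le1$ let

$$K(t)=\text{closed convex hull of }\{\pm b(V):V\text{ moderate},\ \Lambda(V)\le t\}.$$

Let $A(t)$ be the area of $K(t)$ and let $\rho(t)=\max\{\|b\|:b\in K(t)\}$.

Using $V$ with probability $s$, and $0$ otherwise, multiplies $\Lambda$, $b$ and $u$ by $s$. We call this *thinning*. It shows that $K(st)\supset sK(t)$ for $0<s\le1$.

**LEMMA 3.1.** *Assume* (A) *and* (B).

(i) *For all small $t$ there are two moderate shifts with $\Lambda\le t$ and $\|b\|+u\le C\sqrt t$, such that the convex hull of their vectors $\pm b$ contains the centered disc of radius $c\sqrt t$. Consequently $K(t)$ contains such a disc, and $A(t)\ge c\sqrt t\,\rho(t)$, for all $t\le1$.*

(ii) *For every moderate $V$ and every $t\le1$,*

$$b(V)\in(1+\Lambda(V)/t)K(t),\qquad u(V)\le C(1+\Lambda(V)/t)\,\rho(t)^{\eta/3}.$$

**PROOF.** On the event $V\ne0$, put $d=(Z+V/2)\cdot V/\|V\|$ and $m=\max(\|Z\|,\|Z+V\|)$. Then $\|Z+V\|^2-\|Z\|^2=2\|V\|d$. Writing $D=D(Z,V)$, we have $Dd\ge0$, and concavity gives $|D|\le2\|V\||d|f(m^2)/m^2$. Since $\|Z\|$, $|d|$ and $\|V\|/2$ are at most $m$,

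$$\|Z\||D|\le 2\|V\|W,\qquad \|Z\||D|\le4|d|W.\tag{3.1}$$

The first bound and dominated convergence give, as $v\to0$,

$$b(v1_\Omega)=2Mv+o(\|v\|),\qquad u(v1_\Omega)\le C\|v\|.\tag{3.2}$$

Take $v$ of length $c\sqrt t$ along each coordinate axis and use (2.7). This proves (i).

For (ii) we may suppose, by thinning, that $\Lambda(V)\le t$. If $F$ is any event determined by $(Y,V)$, then $0\le\Lambda(V1_F)\le t$ by (2.2). Choosing $F$ according to the sign of either coordinate of $E[ZD\mid Y,V]$, we obtain

$$E\,\|E[ZD\mid Y,V]\|\le4\rho(t).\tag{3.3}$$

Let $a\ge1$, and split $u(V)$ into three parts.

The event $\|Z\|>a$ contributes at most $Ca^{-\eta}$.

On the event $\|Z\|\le a$, $\|V\|>2a$, we have $D\ge0$. The expectation of $D$ over this event is at most $t+E[L(Z);\|Z\|>a]$. It therefore contributes at most $a^2t+Ca^{-\eta}$.

Finally, (3.3) gives $E[Dd;\,0<\|V\|\le2a]\le4\rho(t)+at$, and (3.1) gives $(\|Z\|^2|D|)^2\le4\|Z\|^3W\cdot Dd$. By the Schwarz inequality, the event $\|Z\|\le a$, $\|V\|\le2a$ contributes at most $C\{a(\rho(t)+at)\}^{1/2}$.

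By (i), $t\le C\rho(t)$. With $\rho=\rho(t)$, which is bounded, we conclude that $u(V)\le C(a^{-\eta}+a^2\rho+a\rho^{1/2})$. Take $a=\max(1,\rho^{-1/3})$. ∎

We shall use the following consequence of our choice of $\varepsilon$:

$$0\le\rho\le t^{1/2-\varepsilon}\quad\text{implies}\quad \rho^{\eta/3}\le t^{25\varepsilon}.\tag{3.4}$$

**THEOREM 3.1.** *Let $p=2$, and assume* (A) *and* (B). *Then $T$ is admissible under the loss* (1.1) *if and only if there is a sequence $t_1,t_2,\dots$ in $(0,1]$ such that*

$$K(t_{j+1})\subset\tfrac12K(t_j)\ \text{ for all }j,\qquad\text{and}\qquad\sum_j\frac{t_j}{A(t_j)}=\infty.\tag{3.5}$$

*If there is no such sequence, some nonrandomized minimax estimator has strictly smaller risk than $T$ at every $\theta$.*

By thinning, the inclusion in (3.5) forces $t_{j+1}\le t_j/2$.

**PROOF OF NECESSITY.** Suppose that no sequence satisfies (3.5). We verify the hypothesis of Lemma 2.1.

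*Step 1: choice of scales.* For small $t$, let $\mathcal B(t)$ be the set of vectors $b(V)$ with $V$ moderate and

$$\Lambda(V)\le t,\qquad\|b(V)\|\le t^{1/2-\varepsilon},\qquad u(V)\le t^{24\varepsilon}.$$

Let $K'(t)$ be the closed convex hull of $\pm\mathcal B(t)$. It increases with $t$, and it lies between the centered discs of radii $c\sqrt t$ and $t^{1/2-\varepsilon}$. We claim that for small $t$,

$$\text{either}\quad K'(t)=K(t)\quad\text{or}\quad|K'(t)|\ge ct^{1-\varepsilon}.\tag{3.6}$$

If $\rho(t)\le t^{1/2-\varepsilon}$, the first alternative follows from Lemma 3.1(ii) and (3.4). Otherwise, take a moderate $V$ with $\Lambda(V)\le t$ and $\|b(V)\|\ge\rho(t)/2$, and thin it by $s=t^{1/2-\varepsilon}/\rho(t)$. The thinned shift has $u\le C(s\rho(t))^{\eta/3}\le t^{24\varepsilon}$. Thus $\mathcal B(t)$ contains a vector of length at least $t^{1/2-\varepsilon}/2$, and the second alternative follows.

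Start from a small $t_1$. Let $t_{j+1}$ be the first of the numbers $t_j/2,t_j/4,\dots$ for which $K'(t_{j+1})\subset\frac12K'(t_j)$. Put

$$\alpha_j=1/|K'(t_j)|,\qquad\tau_j=t_j\alpha_j .$$

The sum of the $\tau_j$ over indices with $K'(t_j)=K(t_j)$ is finite, since otherwise these indices would give a sequence satisfying (3.5). For the other indices, $\tau_j\le Ct_j^\varepsilon$ by (3.6). Hence $\sum\tau_j<\infty$.

Let $\pi\in\mathcal P(r)$ with $\max\pi=1$. Here $r\le r_0$ is small enough that $\|\nabla\pi\|\le1$. We may suppose $\Gamma(\pi)\le1$, so that $\int\|\nabla\pi\|^2\le C$ by Lemma 2.2. Define levels $h_j=\sup\{h:|\{\pi>h\}|>\alpha_j\}$. They decrease to zero, and

$$|\{\pi>h_j\}|\le\alpha_j\le|\{\pi\ge h_j\}|.$$

Let $\Gamma_j$ be the integral of $g$ over $\{h_{j+1}<\pi<h_j\}$. We shall prove that

$$h_j-h_{j+1}\le C(\Gamma_j+\tau_j+\tau_{j+1}+t_j^\varepsilon)\qquad(j\ge j_0),\tag{3.7}$$

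with $C$ and $j_0$ independent of $\pi$ and $r$. Fix a large $j$, and write $t=t_j$, $t'=2t_{j+1}$ and $d=h_j-h_{j+1}$. We may assume $d\ge t^\varepsilon$.

*Step 2: two directions.* By the choice of $t_{j+1}$, there is $\beta\in\mathcal B(t')$ outside $\frac12K'(t)$. Thus $c\sqrt t\le\|\beta\|\le (t')^{1/2-\varepsilon}$, and so

$$ct^{1+3\varepsilon}\le t'\le t.$$

Every chord of the symmetric convex set $K'(t)$ parallel to $\beta$ has length at most $4\|\beta\|$. Hence $|K'(t)|\le8\sup_{b\in\mathcal B(t)}|\det(\beta,b)|$. Choose $\beta'\in\mathcal B(t)$ with

$$\kappa:=|\det(\beta,\beta')|\ge1/(9\alpha_j).$$

*Step 3: smoothing.* Put $\ell=t^{-1/2+10\varepsilon}$. Fix a smooth probability density $\chi$ supported in the unit disc, and let $\chi_\ell(x)=\ell^{-2}\chi(x/\ell)$ and $\pi_\ell=\pi*\chi_\ell$. The first and second derivatives of $\pi_\ell$ are bounded by $C/\ell$ and $C/\ell^2$. For every moderate $V$, Taylor's formula gives

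$$g*\chi_\ell(x)\ge-E[D(Z,V)\pi_\ell(x-Z)]\ge b(V)\cdot\nabla\pi_\ell(x)-\Lambda(V)-Cu(V)/\ell^2 .$$

For the shifts which produce $\beta$ and $\beta'$, the last term has size at most $Ct^{1+4\varepsilon}\le t'$. Therefore

$$(\beta\cdot\nabla\pi_\ell)^+\le g*\chi_\ell+2t',\qquad(\beta'\cdot\nabla\pi_\ell)^+\le g*\chi_\ell+2t.\tag{3.8}$$

Tile the plane with squares of side $\ell$. Call a square $Q$ *bad* if the oscillation of $\pi$ on the concentric square $3Q$ is at least $d/3$. Morrey's inequality gives

$$(\operatorname{osc}_{3Q}\pi)^{2+\varepsilon}\le C\ell^{\varepsilon}\int_{3Q}\|\nabla\pi\|^{2+\varepsilon}\le C\ell^\varepsilon\int_{3Q}\|\nabla\pi\|^2 .$$

So there are at most $Ct^{-4\varepsilon}$ bad squares. Their union $\mathcal N$ has area at most $Ct^{-1+16\varepsilon}$. This is at most $\alpha_j/2$, because $\alpha_j\ge ct^{-1+2\varepsilon}$. The integral over $\mathcal N$ of either left side in (3.8) is at most $Ct^{1/2-\varepsilon}\ell\,t^{-4\varepsilon}=Ct^{5\varepsilon}$.

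If $x\notin\mathcal N$, then $\pi$ differs from $\pi_\ell(x)$ by less than $d/3$ throughout the disc of radius $\ell$ about $x$. Define

$$P=\{\pi_\ell\ge h_j-d/3\},\qquad O=\{h_{j+1}+d/3<\pi_\ell<h_j-d/3\}.$$

It follows that $|P|\ge\alpha_j/2$, and that the $\ell$-neighborhood of $O\setminus\mathcal N$ lies in $\{h_{j+1}<\pi<h_j\}$. In particular $|O\setminus\mathcal N|\le\alpha_{j+1}$. Integrating (3.8) gives

$$\int_O(\beta\cdot\nabla\pi_\ell)^+\le\Gamma_j+4\tau_{j+1}+Ct^{5\varepsilon},\tag{3.9}$$

and, for measurable $O'\subset O$,

$$\int_{O'}(\beta'\cdot\nabla\pi_\ell)^+\le\Gamma_j+2t|O'|+Ct^{5\varepsilon}.\tag{3.10}$$

*Step 4: projections.* Use coordinates $x=x_1\beta+x_2\beta'$, so that $dx=\kappa\,dx_1dx_2$. Put $\bar h=h_{j+1}+d/2$, and let $S$ be the projection of $\{\pi_\ell>\bar h\}$ on the $x_2$-axis.

For each $x_2\in S$, the function $x_1\mapsto\pi_\ell(x)$ climbs from $0$ at $-\infty$ to a value above $\bar h$. It therefore rises by at least $d/6$ inside $O$. So the left side of (3.9) is at least $\kappa|S|d/6$. If $\kappa|S|\ge1$, this proves (3.7).

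Suppose instead that $\kappa|S|<1$. The set $P$ lies in $\{x_2\in S\}$ and has area at least $\alpha_j/2$. Its projection on the $x_1$-axis therefore contains a set $I$ of length $\alpha_j/2$. Let

$$O'=\{x\in O:\ x_1\in I,\ \pi_\ell(x)>\bar h\}.$$

Then $|O'|\le\kappa|I||S|\le\alpha_j/2$. For each $x_1\in I$, the function $x_2\mapsto\pi_\ell(x)$ rises by at least $d/6$ inside $O'$. Hence (3.10) gives

$$d/108\le\kappa|I|d/6\le\Gamma_j+\tau_j+Ct^{5\varepsilon}.$$

This proves (3.7) in both cases.

*Step 5: summation.* The sets defining the $\Gamma_j$ are disjoint. Summing (3.7) over $j\ge J$ gives

$$h_J\le C\,\Gamma(\pi)+C\sum_{j\ge J}(\tau_j+t_j^\varepsilon).$$

Fix $J$ so that the last term is at most $1/4$. By Bernstein's inequality, $\pi>1/2$ on a disc of radius $c/r$. Now fix $r$ so small that this disc has area greater than $\alpha_J$. Then $h_J\ge1/2$, and so $\Gamma(\pi)\ge c$. Since $\Gamma$ is homogeneous, Lemma 2.1 applies. ∎

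**PROOF OF SUFFICIENCY.** Let $(t_j)$ satisfy (3.5).

*Step 1: nested ellipses.* The indices with $\rho(t_j)>t_j^{1/2-\varepsilon}$ contribute at most $C\sum t_j^\varepsilon<\infty$ to the series, by Lemma 3.1(i). Discard them. Then keep every fourth remaining index, in such a way that the series still diverges.

By John's theorem there are centered ellipses $\mathcal E_j$ with $K(t_j)\subset\mathcal E_j\subset\sqrt2K(t_j)$. They satisfy $\mathcal E_{j+1}\subset\mathcal E_j/8$. In this proof put $\tau_j=t_j/|\mathcal E_j|$. These numbers are bounded, and their sum is infinite.

For a centered ellipse $\mathcal E$, the set $\mathcal E/|\mathcal E|$ is a fixed multiple of the polar of $\mathcal E$, turned through a right angle. Hence

$$\mathcal E_{j+1}/|\mathcal E_{j+1}|\supset8\,\mathcal E_j/|\mathcal E_j|,$$

and the inradius of $\mathcal E_j/|\mathcal E_j|$ is at least $ct_j^{-1/2+\varepsilon}$.

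*Step 2: the prior.* Fix $\sigma\in(0,1)$ with $\sigma\tau_j<1$ for all $j$. Let $J$ be large, depending on $\sigma$. Constants below are independent of $J$, and depend on $\sigma$ only where indicated. Define

$$h_J=0,\qquad\lambda_j=\sigma e^{h_j/2},\qquad h_{j+1}=h_j+\lambda_j\tau_j/8,$$

and stop at the first index $N$ with $\lambda_N\tau_N\ge1$. For $J\le j<N$ we have $e^{-h_{j+1}/2}\le e^{-h_j/2}-\sigma\tau_j/32$. So $N$ is finite and

$$\sum_{j=J}^N\tau_j\le C/\sigma.\tag{3.11}$$

Also $\lambda_j\le2/\tau_{j-1}$ for $J<j\le N$. Thus $\sigma\le\lambda_j\le Ct_j^{-2\varepsilon}$ for $J\le j\le N$.

Let $B_j=\lambda_j\mathcal E_j/|\mathcal E_j|$, and let $\|\cdot\|_j$ be the norm with unit ball $B_j$. Then

$$B_{j+1}\supset8B_j,\qquad|B_j|=\lambda_j^2\tau_j/t_j\le Ct_j^{-1-4\varepsilon}.$$

Put $s_j=t_j^{-1/2+2\varepsilon}$. For large $J$, the inequality $\|z\|\le s_j$ implies $\|z\|_j\le1/4$.

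Fix two smooth functions $\psi$ and $\tilde\psi$ which vanish on $[0,1]$ and have derivatives in $[0,2]$, with $\psi(s)=1$ and $\tilde\psi(s)=s-1$ for $s\ge2$. Define

$$h(x)=\tfrac18\sum_{j=J}^{N-1}\lambda_j\tau_j\psi(\|x\|_j)+\tfrac18\lambda_N\tau_N\tilde\psi(\|x\|_N),\qquad\pi=e^{-h}.$$

Then $\pi\le1$, and $\pi=1$ on $B_J$. The sets

$$S_j=\{\tfrac12\le\|x\|_j\le3\}\quad(J\le j<N),\qquad S_N=\{\|x\|_N\ge\tfrac12\}$$

are disjoint. Since $\lambda_N\tau_N\ge1$, we have $\int\pi\le C|B_N|$, and for $J\le j\le N$,

$$t_j\int_{S_j}\pi\le Ct_je^{-h_j}|B_j|=C\sigma^2\tau_j.\tag{3.12}$$

*Step 3: a bound at each $x$.* Within distance $s_j$ of $S_j$, only the $j$th term of $h$ varies. There we have

$$|b\cdot\nabla h|\le t_j/4\quad\text{for all } b\in K(t_j),$$

because $\|b\|_j\le|\mathcal E_j|/\lambda_j$. In particular $\|\nabla h\|\le C\sqrt{t_j}$. By the bound on the inradius, the second derivatives of $h$ there are at most $C_\sigma t_j^{1-2\varepsilon}$.

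Let $x\in S_j$ and $q(z)=\pi(x-z)/\pi(x)$. For $\|z\|\le s_j$ and large $J$, it follows that

$$|q(z)-1|\le\tfrac1{18},\qquad|q(z)-1-z\cdot\nabla h(x)|\le C_\sigma t_j^{1-2\varepsilon}\|z\|^2 .$$

Let $V$ be any shift, with $F$, $V'$ and $D^*$ as in (2.4). Consider

$$E[D^*(q(Z)-1);\ \|Z\|\le s_j].$$

The part coming from $F$ is at most $E[W;F]/18=E[R(Y);F]$ in absolute value. The part coming from $F^c$ is at most

$$|b(V')\cdot\nabla h(x)|+C_\sigma t_j^{1-2\varepsilon}u(V')+C\sqrt{t_j}\,E[\|Z\|W;\|Z\|>s_j]$$

in absolute value. By Lemma 3.1(ii) and (3.4), each of the first two terms is at most $(t_j+\Lambda(V'))/4$ for large $J$. The third is at most $C\sqrt{t_j}\,s_j^{-1-\eta}\le t_j$. Thus, for $x\in S_j$,

$$E[D(Z,V)\pi(x-Z)]\ge\tfrac12\pi(x)\Lambda^*(V)-2t_j\pi(x)-E[W|\pi(x-Z)-\pi(x)|;\|Z\|>s_j].\tag{3.13}$$

The integral of the last expectation over $S_j$ is at most $C|B_j|s_j^{-2-\eta}$. For $j=N$ this uses $\int\pi\le C|B_N|$.

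If $x$ lies in no $S_j$, we use (2.4) directly:

$$E[D(Z,V)\pi(x-Z)]\ge\pi(x)\Lambda^*(V)-E[W|\pi(x-Z)-\pi(x)|].\tag{3.14}$$

For such $x$, we can have $\pi(x-z)\neq\pi(x)$ only if, for some $j$, both $\|z\|>s_j$ and one of $x$, $x-z$ lies in $2B_j$. So the last expectation in (3.14) has integral at most $C\sum_j|B_j|s_j^{-2-\eta}$ over these $x$. Moreover,

$$|B_j|s_j^{-2-\eta}\le Ct_j^{\eta/2-8\varepsilon-2\varepsilon\eta}\le Ct_j^{\eta/4}.$$

*Step 4: conclusion.* Suppose the risk of $T+V_T$ is nowhere larger than that of $T$. By (2.3) and (3.11)–(3.14),

$$\int_{B_J}\Lambda^*(V_x)\,dx\le C\sigma+C\sum_{j\ge J}t_j^{\eta/4}.$$

Let $J\to\infty$, so that the inradius of $B_J$ tends to infinity, and then let $\sigma\to0$. We obtain $\Lambda^*(V_x)=0$ for almost every $x$.

For such $x$, the shift $V_x$ is moderate and $\Lambda(V_x)=0$. Since $\rho(t_j)\to0$, Lemma 3.1(ii) gives $D(Z,V_x)=0$ almost surely. By (2.2), the event $L(Z)<f(\infty)$ has positive probability given $(Y,V_x)$. On this event $D=0$ forces $\|Z+V_x\|=\|Z\|$, because $f$ is strictly increasing until it reaches $f(\infty)$. As $Z$ has a conditional density, this requires $V_x=0$. Hence $T+V_T=T$ almost surely for every $\theta$, and $T$ is admissible. ∎

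When the sets $K(t)$ do not become arbitrarily elongated, the series can be replaced by an integral.

**COROLLARY 3.1.** *Under the hypotheses of Theorem 3.1, $T$ is inadmissible if*

$$\int_0^1 dt/A(t)<\infty .$$

*The converse holds if $A(t)\ge c\rho(t)^2$ on $(0,1]$. In particular, it holds if the joint density is invariant, and $T$ is equivariant, under a common rotation of the observations.*

**PROOF.** We have $t_j/A(t_j)\le2\int_{t_j/2}^{t_j}dt/A(t)$, and the inclusions in (3.5) prevent these intervals from overlapping. This proves the first statement.

If $A\ge c\rho^2$, then $K(t)$ contains the centered disc of radius $c_1\rho(t)$ for some $c_1\in(0,1]$. Divergence of the integral forces $\rho(0+)=0$. The function $\rho$ is continuous, since it is nondecreasing and $\rho(t)/t$ is nonincreasing. Choose $t_1=1$ and $t_j$ with $\rho(t_j)=(c_1/2)^{j-1}\rho(1)$. The inclusions in (3.5) hold, and $\int_{t_{j+1}}^{t_j}dt/A(t)\le Ct_j/A(t_j)$. So the series diverges. In the rotation invariant case, $K(t)$ is a disc. ∎

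## 4. Examples.

**4.1. One observation with a smooth risk function.** Let $n=1$ and $p=2$, and assume (A) and (B). Suppose that $X$ is the unique best invariant estimator, and that for constant shifts

$$\Lambda(v)=v^{\mathsf T}Qv+O(\|v\|^3)\qquad(v\to0),$$

with $Q$ symmetric. *Then $X$ is admissible if and only if $Q$ is nonsingular.*

To see this, note that $\Lambda$ is continuous, positive away from $0$, and bounded away from zero at infinity by (2.2). If $Q$ is nonsingular, then $\Lambda(v)\ge c\min(\|v\|^2,1)$. For moderate $v$ we have $\|b(v)\|\le C\min(\|v\|,1)$, by (3.1) and $|D|\le W$. The Schwarz inequality now gives $\rho(t)\le C\sqrt t$, and $X$ is admissible by Corollary 3.1.

If instead $Qe=0$ for a unit vector $e$, then $\Lambda(se)\le C|s|^3$. By (3.2), $\rho(t)\ge ct^{1/3}$. Hence $A(t)\ge ct^{5/6}$, and $X$ is inadmissible.

**4.2. A spherically symmetric distribution.** Let $f(s)=1-e^{-s/2}$, and let $Z=X-\theta$ have density proportional to $\|z\|^2e^{-\|z\|^2/2}$ in the plane. Completing the square gives

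$$\Lambda(v)=\tfrac14\{1-(1+\|v\|^2/4)e^{-\|v\|^2/4}\}.$$

This is positive for $v\ne0$ and of order $\|v\|^4$ at the origin. So $X$ is the unique best invariant estimator, and it is inadmissible in two dimensions. Here the loss is bounded, the loss and density are analytic, and all moments exist.

For the same density and $f(s)=1-e^{-s/a}$ with $a$ small, $X$ is not even best invariant. Indeed, as $a\to0$, a multiple of $a^{-1}Ee^{-\|Z+v\|^2/a}$ converges to the density at $-v$, which vanishes only at $v=0$. The same argument works in every dimension. Thus spherical symmetry and concavity alone do not make $X$ minimax. This qualifies the minimaxity assertion in [3], though not the domination proved there.

**4.3. A mixture of two normal distributions.** Keep $f(s)=1-e^{-s/2}$, and let $Z$ be an equal mixture of $N_2((m,0),I)$ and $N_2((-m,0),I)$. Then

$$\Lambda(v)=\tfrac12e^{-m^2/4}\{1-e^{-\|v\|^2/4}\cosh(mv_1/2)\}.$$

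So $X$ is the unique best invariant estimator when $m^2\le2$. By 4.1 it is admissible when $m^2<2$ and inadmissible when $m^2=2$. Flatness of the risk in one direction is enough for the Stein effect.

## 5. Multiple observations.

With several observations, the Stein effect in the plane can occur for a unimodal density and a convex loss, over an open range of models. The cause is a set of rare configurations $Y$ for which the conditional risk is nearly flat.

**THEOREM 5.1.** *Let $X_1,X_2$ be independent observations on a spherically symmetric bivariate $t$ distribution with center $\theta$, known scale and $\nu>3$ degrees of freedom. Under the loss $\|\delta-\theta\|$, the mean $\bar X$ is the unique best invariant estimator. It is admissible if and only if $\nu\ge5$.*

**PROOF.** Rescale so that each error has density proportional to $k(z)=(1+\|z\|^2)^{-(\nu+2)/2}$, and use $Y=(X_2-X_1)/2$. The joint density of $Z=\bar X-\theta$ and $Y$ is proportional to $k(z+y)k(z-y)$, which is even in $z$. Taking the second difference of the norm, we find

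$$\Lambda_y(v):=E[D(Z,v)\mid Y=y]=\frac12E\left[\int_{-1}^1(1-|s|)\frac{\det(Z,v)^2}{\|Z+sv\|^3}\,ds\ \Big|\ Y=y\right].\tag{5.1}$$

This is positive for $v\ne0$, so $\bar X$ is the unique best invariant estimator. Condition (A) holds because the density is bounded, and (B) holds because $\nu>3$. By Corollary 3.1, $\bar X$ is admissible exactly when $\int_0^1\rho(t)^{-2}dt=\infty$.

Put $a=1+\|y\|$ and $b_y(v)=E[ZD(Z,v)\mid Y=y]$. We have $k(z+y)\le Ca^{-\nu-2}$ when $z\cdot y\ge0$, and $k(z+y)\ge ca^{-\nu-2}$ when $\|z-y\|\le2$. Hence:

(i) the density of $Y$ lies between $ca^{-\nu-2}$ and $Ca^{-\nu-2}$;

(ii) the conditional density of $Z$ is at most $C\{k(z-y)+k(z+y)\}$;

(iii) the conditional density of $Z$ is at least $c$ on the disc $\|z-y\|\le2$.

Suppose first that $\nu\ge5$. By (ii), $R(y)\le Ca$, so moderate shifts satisfy $\|v\|\le Ca$. For these, (5.1) and (iii) give $\Lambda_y(v)\ge c\|v\|^2/a^3$. Also $\|b_y(v)\|\le Ca\|v\|$, since $|D|\le\|v\|$. Therefore

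$$\|b_y(v)\|\le C\min\{a^{5/2}\Lambda_y(v)^{1/2},\ a^2\}.$$

Use the first bound when $a\le1/t$ and the second otherwise. By (i) and the Schwarz inequality, for small $t$,

$$\rho(t)\le C\{tE[a^5;a\le1/t]\}^{1/2}+CE[a^2;a>1/t]\le C\{t\log(1/t)\}^{1/2}.$$

The integral diverges, and $\bar X$ is admissible.

Now suppose $3<\nu<5$. Let $\|y\|$ be large and take $v=y/4$. By (ii), the event $\|Z\|<\|y\|/2$ has conditional probability at most $Ca^{-\nu}$. So $v$ is moderate, and this event contributes at most $Ca^{1-\nu}$ to (5.1). Off this event, $\|Z+sv\|\ge\|v\|$ for $|s|\le1$. Again by (ii), $E[\det(Z,v)^2\mid Y=y]\le C\|v\|^2$. It follows that

$$\Lambda_y(v)\le C/a.$$

With $d$ as in the proof of Lemma 3.1, we have $Dd\ge0$ everywhere, and $Dd\ge ca^2$ on the disc in (iii). Thus

$$\|b_y(v)\|\ge E[Dd\mid Y=y]-\tfrac12\|v\|\Lambda_y(v)\ge ca^2 .$$

For large $r$, let $V=Y/4$ when $r\le\|Y\|\le2r$, and $V=0$ otherwise. By (i), $\Lambda(V)\le Cr^{-\nu-1}$ and $E\|b_Y(V)\|\ge cr^{2-\nu}$. Then (3.3) gives

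$$\rho(t)\ge c\,t^{(\nu-2)/(\nu+1)}$$

for all small $t$. The exponent is less than $1/2$ because $\nu<5$. The integral converges, and $\bar X$ is inadmissible. ∎

For quadratic loss in the same model, $\Lambda_y(v)=\|v\|^2$ and $b_y(v)=2E[ZZ^{\mathsf T}\mid Y=y]\,v$. If $\nu>4$, then (B) holds and $\rho(t)\le C\sqrt t$, so $\bar X$ is admissible, in agreement with [11]. Thus for $4<\nu<5$ the mean of two observations is admissible for squared distance and inadmissible for distance.
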